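# THE BALANCED (ACYCLIC) INDUCED SUBGRAPH POLYTOPE OF A SERIES PARALLEL GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(G)$ be the convex hull of the incidence vectors of the node sets that induce balanced subgraphs of a signed graph $G$. Barahona and Mahjoub gave a partial description of $P(G)$ and showed that its facets can be complicated even when $G$ is series parallel. We give a complete description of $P(G)$, in the node variables, for every series parallel signed graph. The system is totally dual integral. Each nontrivial inequality comes from a subgraph, called a frame, and defines a facet of the polytope of that subgraph. The coefficient of a node of degree $d$ is at most $\max\{1,d/4\}$, and this bound is attained for every positive multiple $d$ of four. Hence rank and nonnegativity inequalities suffice for series parallel graphs of maximum degree seven, but not for those of maximum degree eight. The same results hold for the acyclic induced subgraph polytope of a series parallel digraph.

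*Key words:* Balanced subgraphs, acyclic subgraphs, series parallel graphs, facets of polyhedra, total dual integrality.

## 1. Introduction

Graphs in this paper are finite and loopless, and parallel edges are permitted. In a *signed graph* $G=(V,E)$ each edge has a sign $+$ or $-$. Following Harary [7], the graph is *balanced* if its negative edges form a cut, possibly empty. A cycle with an odd number of negative edges is *frustrated*. We abbreviate "balanced induced subgraph" to BIS and study the polytope

$$P(G)=\operatorname{Conv}\{x^W : W\subseteq V \text{ induces a BIS}\},$$

where $x^W$ is the incidence vector of $W$. If all edges are negative, this is the bipartite induced subgraph polytope. If each edge is parallel to one of opposite sign, it is the stable set polytope.

A graph is *series parallel* if it has no $K_4$ minor. Boulala and Uhry [3] proved that the edge, odd cycle and trivial inequalities define the stable set polytope of such a graph. Barahona and Mahjoub [1] pointed out that their algorithm for the maximum weight BIS problem in these graphs yields no explicit description of $P(G)$. They constructed facets by subdividing edges, by adding nodes and by lifting facets of the stable set polytope, and so obtained large families of rank facets for series parallel graphs. In [2] they showed that $P(G)$ is then a projection of a polytope with $O(|V|)$ variables and constraints, and they gave a way to compose facets.

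Further facets for negative graphs are due to Fouilhoux and Mahjoub [6]. The closest complete description that we know is that of Fiorini and Marcotte [5], for the feedback vertex set polytope of series parallel graphs with no induced subdivision of $K_{2,3}$. That polytope is, up to complementation, a special case of $P(G)$; see Section 5. To our knowledge, no description in the node variables was known for all series parallel signed graphs.

In this paper we shall give one. Section 2 defines *frames* and their inequalities. For series parallel $G$ we prove the following.

- The frame inequalities and the bounds $0\le x_w\le1$ define $P(G)$ and form a totally dual integral system. Given a decomposition of $G$, they can be separated with a linear number of arithmetic operations (Section 3).
- The inequality of a frame $F$ defines a facet of $P(F)$. If $G$ is simple and no cycle has a chord, the system consists exactly of the facet defining inequalities of $P(G)$ (Section 4). For other graphs some members may be redundant, and we do not determine which.
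- The coefficients satisfy a sharp bound in terms of the degrees, and they can be of order $|V|$ (Section 5).

Section 6 treats acyclic induced subgraphs. As in [2], we decompose along two-node cutsets. The last three rules of Table 1 below correspond to the triangle inequalities of the Boolean quadric polytope [8].

We close this section with some notation. A *network* is a graph with an ordered pair of distinct *terminals*; its other nodes are *internal*. Networks with terminals $(u,m)$ and $(m,v)$ that share only $m$ have a *series composition* $N_1\cdot N_2$, with terminals $(u,v)$ and *middle node* $m$. Networks with the same terminals that share no other node and no edge have a *parallel composition* $N_1\parallel N_2$. A graph is series parallel if and only if it is a subgraph of a network built from single edges by these operations, and this network can be chosen with $O(|V|+|E|)$ edges [4, 10].

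A *labelling* is a map $\sigma:V\to\{0,+1,-1\}$. When a function of $x$ is evaluated at $\sigma$, we take $x_w=|\sigma_w|$. An edge $uv$ of sign $s$ is *violated* if $\sigma_u\sigma_v=-s$, and $\sigma$ is *proper* if it violates no edge. The supports of proper labellings are exactly the node sets of the BIS.

## 2. Construction of inequalities

A labelling puts a pair $(u,v)$ in one of five *states*. If $\sigma_u\sigma_v=0$, the state is $00$, $10$ or $01$, according to $(x_u,x_v)$. Otherwise it is $+$ or $-$, according to $\sigma_u\sigma_v$. Let $y^+$ and $y^-$ be the indicators of the last two states. We define six functions of the state, called *types*. For $s\in\{+,-\}$ put

$$L^s=y^{-s},\qquad R=y^++y^-,\qquad A=x_u+x_v-R,\qquad B^s=A+L^s=x_u+x_v-y^s .$$

Thus $R=\min\{x_u,x_v\}$ and $A=\max\{x_u,x_v\}$, and $L^s$ indicates that an edge $uv$ of sign $s$ would be violated. Place the types around a hexagon in the order

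$$R,\quad L^+,\quad B^+,\quad A,\quad B^-,\quad L^- .$$

Opposite types have sum $x_u+x_v$.

A *piece* is a signed network $H$, together with a construction by the three rules below. The construction assigns to $H$ a type $t_H$ and an affine function $f_H$. For parts $H_1,H_2$ we write $t_i,f_i$ instead of $t_{H_i},f_{H_i}$.

**Edges.** An edge of sign $s$ is a piece of type $L^s$, with $f_H=0$.

**Series rule.** Suppose the types of $H_1,H_2$ appear, in either order, in a row of Table 1. Then $H=H_1\cdot H_2$ is a piece of the type shown, with

$$f_H=f_1+f_2-x_m+\kappa .$$

A piece is *plain* if it is an edge, or a series composition with a plain part. Plain pieces have type $L^+$ or $L^-$. The first row may be used only when both parts are plain. The last two columns are explained in the proof of Lemma 2.2.

*Table 1.*

| $t_1,\ t_2$ | $t_H$ | $\kappa$ | $\sigma_m=0$ | $\sigma_m\ne0$ |
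|---|---|---|---|---|
| $L^{s_1},L^{s_2}$ (both plain) | $L^{s_1s_2}$ | 1 | $1$ | $\lambda$ |
| $L^{s_1},B^{s_2}$ | $L^{s_1s_2}$ | 0 | $x_v$ | $\lambda$ |
| $B^{s_1},B^{s_2}$ | $B^{s_1s_2}$ | 0 | $x_u+x_v$ | $1+\lambda$ |
| $R,R$ | $A$ | 1 | $1$ | $x_u+x_v$ |
| $R,A$ | $R$ | 0 | $x_v$ | $x_u$ |
| $A,A$ | $A$ | 0 | $x_u+x_v$ | $1$ |

**Parallel rule.** Edges and series compositions are called *prime*. Let $H_1,H_2$ be prime pieces whose types are at distance two on the hexagon. Then $H=H_1\parallel H_2$ is a piece whose type lies between theirs. We have $t_1+t_2=t_H+\varepsilon(x_u+x_v)$ with $\varepsilon\in\{0,1\}$, and we put

$$f_H=f_1+f_2-\varepsilon(x_u+x_v).$$

The compositions $L^+\parallel L^-$ (of type $R$) and $A\parallel L^s$ (of type $B^s$) have $\varepsilon=0$. The compositions $R\parallel B^s$ (of type $L^s$) and $B^+\parallel B^-$ (of type $A$) have $\varepsilon=1$ and are called *heavy*.

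A *frame* is a parallel composition $F$ of two pieces, of one of the following kinds.

(F1) The pieces have opposite types and at least one is prime. Then $f_F=f_1+f_2-x_u-x_v$.

(F2) The pieces are plain, of types $L^+$ and $L^-$. Then $f_F=f_1+f_2+1-x_u-x_v$.

The *frame inequality* is $f_F(x)\ge0$. Written out, it is

$$\sum_{w\in V(F)}a_wx_w\le\alpha_F. \tag{2.1}$$

Here $a_w-1$ is the number of heavy compositions that have $w$ as a terminal. The right-hand side $\alpha_F$ is the number of series compositions with $\kappa=1$, increased by one in case (F2). For instance, a frustrated cycle $C$ is a frame of kind (F2), with the inequality $x(V(C))\le|V(C)|-1$.

**Lemma 2.2.** *Every proper labelling of a piece $H$ satisfies $f_H\ge t_H$. If a frame $F$ is a subgraph of $G$, then (2.1) is valid for $P(G)$.*

**Proof.** We use induction. The claim is immediate for edges and parallel compositions. For a series composition it suffices to show that

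$$t_1+t_2-x_m+\kappa\ge t_H. \tag{2.3}$$

The last two columns of Table 1 give the left-hand side, where $\lambda=L^{s_1}(u,m)+L^{s_2}(m,v)$. If $\sigma_m\neq0$, then $\lambda\ge L^{s_1s_2}(u,v)$. Inequality (2.3) now follows in each row.

For a frame of kind (F1) we get $f_F\ge t_1+t_2-x_u-x_v=0$. For one of kind (F2) we get $f_F\ge(1-x_u)(1-x_v)\ge0$. ∎

## 3. $P(G)$ for series parallel graphs

The following is our main result.

**Theorem 3.1.** *If $G=(V,E)$ is a series parallel signed graph, then $P(G)$ is defined by*

$$0\le x_w\le1\quad(w\in V),\qquad f_F(x)\ge0\quad(F\text{ a frame contained in }G). \tag{3.2}$$

*This system is totally dual integral.*

Fix a network $N^*\supseteq G$ and a construction of it from single edges. By adding a pendant edge at each end, we may assume that its terminals are not in $G$. All pieces in this section are subgraphs of $G$.

Let $\mathcal C$ be the set of nonnegative integer combinations of the functions $x_w$ and $1-x_w$, for $w\in V(N^*)$, and $f_F$, for the frames $F$ in $G$. Note that $1\in\mathcal C$. We write $f\succeq g$ if $f-g\in\mathcal C$. A *subpiece* of $H$ is a piece contained in $H$ with the same terminals.

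**Lemma 3.3.** *Let $H$ be a piece with terminals $u,v$. The following statements hold, also with $u$ and $v$ interchanged.*

(a) *If $H$ has type $L^s$ or $R$, then $f_H\succeq0$.*

(b) *If $H$ has type $R$, then $f_H\succeq x_u+x_v-1$.*

(c) *If $H$ has type $A$ or $B^s$, then $f_H\succeq x_u$.*

(d) *If $H$ has type $B^s$, it has subpieces $H'$ of type $A$ and $H''$ of type $L^s$ with $f_H\succeq f_{H'}$ and $f_H\succeq f_{H''}+x_v$.*

(e) *If $H$ has type $L^s$ and is not plain, it has a subpiece $H'$ of type $B^s$ with $f_H+1\succeq f_{H'}$.*

**Proof.** We use induction on the number of edges. A single edge is trivial. In each case below, $H_1$ and $H_2$ have the types displayed, in that order.

*Case 1: $H$ has type $L^s$.* For $L\cdot L$ the piece is plain, and $f_H=f_1+f_2+(1-x_m)\succeq0$.

For $L\cdot B$, (a) follows from $f_1\succeq0$ and $f_2\succeq x_m$. If $H$ is not plain, then neither is $H_1$, and $H'=H_1'\cdot H_2$ satisfies (e).

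For $R\parallel B$, take $H_2'$ from (d). Then $F=H_1\parallel H_2'$ is a frame and $f_H\succeq f_F$, which gives (a). By (b) for $H_1$, the subpiece $H'=H_2$ satisfies (e).

*Case 2: $H$ has type $R$.* For $R\cdot A$, the relations $f_1\succeq0$ and $f_2\succeq x_m$ give (a). The relations $f_1\succeq x_u+x_m-1$ and $f_2\succeq x_v$ give (b).

For $L^+\parallel L^-$, (a) is clear. If both parts are plain, then $f_H+1-x_u-x_v$ is the function of a frame of kind (F2). If, say, $H_1$ is not plain, then (e) gives a frame $F=H_1'\parallel H_2$ with $f_H+1-x_u-x_v\succeq f_F$. This proves (b).

*Case 3: $H$ has type $A$.* For $R\cdot R$, use $f_1\succeq x_u+x_m-1$ and $f_2\succeq0$. For $A\cdot A$, use $f_1\succeq x_u$ and $f_2\succeq x_m$. For $B^+\parallel B^-$, (d) gives a subpiece $H_1''$ of type $L^+$ with $f_1\succeq f_{H_1''}+x_u$. Then $F=H_1''\parallel H_2$ is a frame and $f_H\succeq f_F+x_u$.

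*Case 4: $H$ has type $B^s$.* For $A\parallel L$, statements (c) and (d) follow from $f_1\succeq x_u$, $f_1\succeq x_v$ and $f_2\succeq0$, with $H'=H_1$ and $H''=H_2$. For $B\cdot B$, (c) follows as for $A\cdot A$, and (d) holds with $H'=H_1'\cdot H_2'$ and $H''=H_1\cdot H_2''$. ∎

A *list* $\mathcal H$ is a finite multiset of pieces with the same terminals. We write $f(\mathcal H)$ and $t(\mathcal H)$ for the sums of their functions and of their types. A list is *narrow* if its types lie in two adjacent corners of the hexagon. The next lemma eliminates a middle node.

**Lemma 3.4.** *Let $N=N_1\cdot N_2$ have terminals $u,v$ and middle node $m$. Let $\mathcal H_i$ be a narrow list of pieces in $N_i$ with the terminals of $N_i$, and let $\gamma$ be an integer. Then there are a narrow list $\mathcal H$ of prime pieces in $N$ with terminals $u,v$, and an integral affine function $h(x_u,x_v)$, such that*

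$$-\gamma x_m+f(\mathcal H_1)+f(\mathcal H_2)\succeq h+f(\mathcal H), \tag{3.5}$$

$$\min_{\sigma_m}\bigl(-\gamma x_m+t(\mathcal H_1)+t(\mathcal H_2)\bigr)=h+t(\mathcal H). \tag{3.6}$$

**Proof.** If $\gamma\le0$, then $-\gamma x_m\succeq0$ and the minimum is attained at $\sigma_m=0$. So we may assume $\gamma\ge0$. Denote the minimum by $\psi$.

*Step 1: computing $\psi$.* Call a piece *major* if it has type $A$, $B^\pm$ or $R$. Let $p$ and $q$ be the numbers of major pieces in $\mathcal H_1$ and $\mathcal H_2$. Let $d_i$ be the number of pieces of type $B^\pm$ or $L^\pm$ in $\mathcal H_i$. By narrowness these pieces have a common sign $s_i$, chosen arbitrarily if $d_i=0$. Also, a list containing type $R$ contains no type $A$ or $B$, and a list containing type $A$ contains no type $L$.

Put $s=s_1s_2$. Let $\xi=x_u$ if $\mathcal H_1$ contains type $R$, and $\xi=1-x_u$ otherwise. Define $\eta$ in the same way from $\mathcal H_2$ and $x_v$.

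Let $D$ be the value of the expression in (3.6) at $\sigma_m=0$. Each piece of type $A$ or $B$ contributes $x_u$ to $D$ if it is in $\mathcal H_1$, and $x_v$ if it is in $\mathcal H_2$. The other pieces contribute zero. For $\sigma_m\ne0$ the value is

$$D-\gamma+p\xi+q\eta+d_1L^{s_1}(u,m)+d_2L^{s_2}(m,v).$$

With the better sign for $\sigma_m$, the last two terms have sum $\min\{d_1,d_2\}L^s(u,v)$.

Put the major pieces of $\mathcal H_1$ at the positions $1,\dots,p$, and those of $\mathcal H_2$ at the positions $\gamma-q+1,\dots,\gamma$. The positions $1,\dots,\gamma$ are called *slots*; some pieces may lie outside them. Slot $i$ is *free*, in a given state, if $p\xi<i\le\gamma-q\eta$. The number of free slots is $\Phi=\max\{0,\gamma-p\xi-q\eta\}$. When $x_u=x_v=1$, this is the number $\Phi_1$ of slots with no piece of type $R$. Therefore

$$\psi=D-\Phi+dL^s,\qquad d=\min\{d_1,d_2,\Phi_1\}. \tag{3.7}$$

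*Step 2: filling $d$ slots.* Mark $d$ slots that have no piece of type $R$, giving priority to those with two pieces. We arrange that each marked slot holds one piece of type $B$ or $L$ from each list. We describe this for $\mathcal H_1$; the other list is treated symmetrically.

Let $k$ be the number of marked slots in positions at most $p$. The list has at least $k$ pieces of type $B$. This is clear if it has no type $A$, and otherwise it has $d_1\ge d\ge k$ of them. Permute its major pieces so that these $k$ slots receive type $B$.

Suppose $k<d$, so that some marked slot $i$ exceeds $p$. Then all major pieces of $\mathcal H_1$ lie in slots. We claim that each of its remaining pieces of type $B$ is alone in an unmarked slot. Indeed, suppose such a piece shares a slot $j\le p$ with a major piece of $\mathcal H_2$. Then slot $i>j$ also holds a major piece of $\mathcal H_2$. As $i$ is marked, $\mathcal H_2$ has no type $R$. So $j$ has priority over $i$ and is marked, a contradiction.

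By Lemma 3.3(d), such a lone piece $H$ can *release* a subpiece $H''$ of type $L^{s_1}$. We then account for $f_{H''}$ separately, and leave $f_H-f_{H''}\succeq x_m$ in the old slot. There are $d_1-k\ge d-k$ remaining pieces of type $B$ or $L$. Hence the other $d-k$ marked slots can be filled with pieces of type $L^{s_1}$, original or released.

Finally, replace every piece of type $B$ that is in an unmarked slot and has released nothing by a subpiece of type $A$, using Lemma 3.3(d).

*Step 3: summing over the slots.* Let $g_i$ be $-x_m$ plus the functions in slot $i$. Let $\psi_i$ be the contribution of its major pieces to $D$, minus the indicator that $i$ is free, plus $L^s$ if $i$ is marked. Up to symmetry, the possibilities are as follows. Here $H$ is the series composition of the two pieces in the slot.

| Contents | $\psi_i$ | $g_i\succeq$ |
|---|---|---|
| empty | $-1$ | $-1$ |
| one $A$, or a $B$ that has released a subpiece | $0$ | $0$ |
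| one $R$, from $\mathcal H_1$ | $x_u-1$ | $x_u-1$ |
| $A,A$ | $A$ | $f_H$ |
| $R,A$ | $R$ | $f_H$ |
| $R,R$ | $A-1$ | $f_H-1$ |
| $B,B$ (marked) | $B^s$ | $f_H$ |
| $B,L$ (marked) | $L^s$ | $f_H$ |
| $L,L$ (marked) | $L^s-1$ | $f_H-1$ |

The second and third rows use Lemma 3.3 and Step 2. In the last row, if the two pieces are not both plain, we first replace a nonplain one by the subpiece of Lemma 3.3(e). This gives a piece $H$ of type $L^s$ with the stated bound.

For every piece outside the slots, Lemma 3.3(a),(c) shows that its function is $\succeq$ its contribution to $D$. Let $\mathcal H$ consist of the pieces $H$ in the table. Summing and using (3.7), we obtain (3.5) and (3.6) with the same $h$.

It remains to check that $\mathcal H$ is narrow. If a slot $R,R$ occurs, every slot contains type $R$, and only type $A$ is produced. If a slot $R,A$ occurs, there is no slot $R,R$, $A,A$ or $B,B$, so only $R$ and $L^s$ are produced. If a slot $A,A$ occurs, then by priority all marked slots are $B,B$, so only $A$ and $B^s$ are produced. Otherwise only $B^s$ and $L^s$ are produced. ∎

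**Proof of Theorem 3.1.** Let $c\in\mathbb Z^V$, extended by zero to $N^*$, and let $\beta=\max\{cx:x\in P(G)\}$. We shall prove that $\beta-cx$ is a nonnegative integer combination of the slack functions of (3.2). Together with Lemma 2.2, this gives both assertions.

Fix an integer $M>\sum_w|c_w|$. Let $N$ be a network in the construction of $N^*$, with terminals $u,v$. Let $c_N(x)$ be the sum of $c_wx_w$ over its internal nodes. For given terminal labels, let $\varphi_N$ be the minimum, over the labels of the internal nodes, of

$$M\cdot(\text{number of violated edges of }G\text{ in }N)-c_N(x).$$

We claim that there are a list $\mathcal H$ of prime pieces in $N$ with terminals $u,v$, and an integral affine function $g(x_u,x_v)$, such that

(i) $-c_N\succeq g+f(\mathcal H)$;

(ii) $\varphi_N=g+t(\mathcal H)$;

(iii) two members of $\mathcal H$ whose types are neither equal nor adjacent share no edge and no internal node.

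For an edge of $G$, take $M$ copies of it and $g=0$. For any other edge, take the empty list and $g=0$. For a parallel composition, unite the two lists and add the two functions $g$.

Before treating series compositions, we show that a list satisfying (i)–(iii) can be made narrow while keeping (i) and (ii). Its members need not remain prime.

Suppose it contains two pieces of opposite types, or three whose types are pairwise at distance two. By (iii) they form a frame $F$ of kind (F1). The sum of their types is an affine function $g_0(x_u,x_v)$, and the sum of their functions is $f_F+g_0$. Remove them and add $g_0$ to $g$. When this is no longer possible, the types lie in three consecutive corners. As long as both outer types occur, replace two pieces of these types by their parallel composition, and add $\varepsilon(x_u+x_v)$ to $g$. The final list is narrow.

Now let $N=N_1\cdot N_2$. Make both lists narrow, and write

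$$g_1+g_2-c_mx_m=g'(x_u,x_v)-\gamma x_m .$$

Since $\varphi_N=\min_{\sigma_m}(\varphi_{N_1}+\varphi_{N_2}-c_mx_m)$, Lemma 3.4 gives (i) and (ii) with $g=g'+h$. The new list is narrow, so (iii) holds. This proves the claim.

For $N^*$ the list is empty, because its terminals are not in $G$. By the choice of $M$, we have $g(0,0)=\varphi_{N^*}(0,0)=-\beta$. Setting the variables outside $V$ to zero in (i) gives the required expression for $\beta-cx$. ∎

Total dual integrality can be restated as a min-max relation.

**Corollary 3.8.** *Let $G$ be series parallel and $c\in\mathbb Z_+^V$. The maximum weight of a BIS equals the minimum cost of a multiset of nodes and frames that covers each node $w$ at least $c_w$ times. Here a node costs one and covers itself once, and a frame $F$ costs $\alpha_F$ and covers each of its nodes $w$ exactly $a_w$ times.*

**Corollary 3.9.** *Let $G$ be series parallel, and let a construction of $N^*$ with $O(|V|+|E|)$ edges be given. For any $x$, one can find a violated inequality of (3.2), or conclude that $x\in P(G)$, with $O(|V|+|E|)$ arithmetic operations.*

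**Proof.** Define the pieces *attached* to the networks of the construction as follows. An edge of $G$ is attached to itself. To $N_1\cdot N_2$ attach all pieces $H_1\cdot H_2$ with $H_i$ attached to $N_i$. To $N_1\parallel N_2$ attach the pieces attached to $N_1$ or to $N_2$, and all pieces $H_1\parallel H_2$ with $H_i$ attached to $N_i$. Frames of this last form are also called attached.

The replacements in Lemmas 3.3 and 3.4 produce only attached pieces and frames from attached pieces. The two or three primes combined in the proof of Theorem 3.1 lie on the two sides of some parallel composition with the same terminals. For three primes, the function $f_F$ does not depend on which two are grouped. Thus attached frames suffice to define $P(G)$.

For each network, keep an attached piece minimizing $f_H(x)$ in each class, where a class specifies the type, primality and plainness. These minima, and the minimum of $f_F(x)$ over the attached frames, take a constant number of operations per composition. ∎

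## 4. Facets of $P(G)$

In this section we show that no frame is superfluous in general.

**Theorem 4.1.** *For every frame $F$, inequality (2.1) defines a facet of $P(F)$.*

The *components* of a piece are the piece itself if it is prime, and its two parts otherwise. The components of a frame are those of its two parts. A labelling of a piece $H$ is *tight* if it is proper and $f_H=t_H$. A state of the terminals of a piece or frame is *allowed* if it violates none of its edges joining the terminals.

For a prime piece that is not an edge we define *test states*:

- for type $A$, the states $00,10,01$;
- for type $R$, all five states;
- for types $B^s$ and $L^s$, the states $00,10,01,-s$, with $00$ omitted if the piece is plain.

An edge of sign $s$ can be a component only together with components of types $A$, $L^{-s}$ or $B^{-s}$. Consequently, the test states of any component are allowed in the whole piece or frame.

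**Lemma 4.2.** (a) *In any piece, every allowed state occurs in a tight labelling.*

(b) *Let $H$ be a prime piece other than an edge, and let $f$ be an affine function on $\mathbb R^{V(H)}$. Suppose that, on the tight labellings whose state is a test state, $f$ depends only on the state. Then $f$ is a multiple of $f_H$ plus an affine function of $x_u,x_v$.*

**Proof.** We use induction. Statement (a) is immediate for edges and parallel compositions. So let $H=H_1\cdot H_2$, with the types in the order of Table 1. After multiplying $\sigma_u$ by $s_1$ and $\sigma_v$ by $s_2$, we may compute as if $s_1=s_2=+$. For each pair $(\sigma_u,\sigma_v)$, up to a global change of sign, Table 2 lists the values of $\sigma_m$ that give equality in (2.3).

*Table 2.*

| | $(0,0)$ | $(+,0)$ | $(0,+)$ | $(+,+)$ | $(+,-)$ |
|---|---|---|---|---|---|
| $L,L$ | $\pm$ | $+$ | $+$ | $+$ | all |
| $L,B$ | all | $0,+$ | $+$ | $+$ | all |
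| $B,B$ | $0$ | $0,+$ | $0,+$ | $+$ | all |
| $R,R$ | $\pm$ | all | all | $0$ | $0$ |
| $R,A$ | all | $0$ | $\pm$ | all | all |
| $A,A$ | $0$ | all | all | $\pm$ | $\pm$ |

Call a triple $(\sigma_u,\sigma_m,\sigma_v)$ in the table *good* if its states are allowed in $H_1$ and $H_2$. By induction, a good triple extends to a tight labelling of $H$.

A piece of type $A$ has no edge joining its terminals, and in types $L^+$ and $B^+$ such an edge is positive. So each entry contains a good triple: take $\sigma_m=0$ when it is listed, and $\sigma_m=+$ otherwise. This proves (a).

For (b), use only the columns that are test states of $H$. Every allowed state of $H_i$, except possibly $00$ when $H_i$ is plain, occurs in a good triple of these columns. In the first three rows, this is shown by the good triples among

$$(+,+,0),\quad(0,+,+),\quad(+,0,-),\quad(+,+,-),\quad(+,-,-),$$

together with $(+,0,0)$ in row $L,B$, and $(0,0,0)$ when $H$ is not plain. In rows $R,R$ and $A,A$ it is shown by the first three columns. In row $R,A$ all columns are available.

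Let $K$ be a component of $H_1$ or $H_2$ that is not an edge. For each test state of $K$, fix a good triple in which it occurs, and fix tight labellings of the other components. Varying the tight labelling of $K$, we see that the part of $f$ on the internal nodes of $K$ depends only on the state of $K$. By induction,

$$f=\sum_K\mu_Kf_K+(\text{an affine function of }x_u,x_m,x_v).$$

On the labellings just used, $f_K=t_K$. So, up to an affine function of $x_u,x_v$, the value of $f$ at a good triple is

$$\nu x_m+p^+y^+_{um}+p^-y^-_{um}+q^+y^+_{mv}+q^-y^-_{mv}.$$

Discard the coefficients of states that are not allowed. The remaining coefficients determine the $\mu_K$. Indeed, two types at distance two are linearly independent modulo affine functions. If a component is parallel to an edge of sign $s$, its type has a nonzero coefficient on $y^s$, and state $s$ is allowed. Hence the remaining coefficients determine $f$ up to an affine function of $x_u,x_v$.

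Now compare good triples in the same column. We obtain the following equations, omitting any that involve a discarded coefficient.

- *Row $L,L$.* Both parts are prime of type $L^+=y^-$, so $p^+=q^+=0$. The last column gives $p^-=q^-=-\nu$.
- *Row $L,B$.* The second column gives $p^+=-\nu$. If $H_1$ is plain then $p^+=0$, and otherwise the first column gives $\nu=0$. Thus $\nu=p^+=0$. The last column gives $q^-=0$ and $p^-=-q^+$.
- *Row $B,B$.* The second and third columns give $p^+=q^+=-\nu$. The last gives $p^-=q^-=0$.
- *Rows $R,R$ and $A,A$.* The second and third columns give $p^\pm=q^\pm=-\nu$.
- *Row $R,A$.* The first column gives $\nu=0$, and the third gives $q^+=q^-$. The last two give $p^\pm=-q^+$.

In every case the solution space has dimension at most one. The function $f_H$ satisfies the hypothesis of (b) and has a nonzero coefficient on $x_m$. This proves (b). ∎

**Proof of Theorem 4.1.** The polytope $P(F)$ is full-dimensional. So it suffices to show that the affine functions $f$ vanishing on the face $f_F=0$ form a space of dimension at most one.

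Take any allowed state of the terminals of $F$, other than $00$ in case (F2). Tight labellings of the components in this state combine to a point of the face. By Lemma 4.2,

$$f=\sum_K\mu_Kf_K+g(x_u,x_v),$$

where $g$ is affine and $K$ ranges over the components that are not edges. Moreover, $\sum_K\mu_Kt_K+g=0$ in all these states.

In case (F1), the states $00,10,01$ determine $g$ from the $\mu_K$. For each allowed state $a\in\{+,-\}$, the coefficient of $y^a$ in $\sum_K\mu_Kt_K$ must vanish. The types of the components form one of the sets

$$\{R,A\},\qquad\{L^s,B^{-s}\},\qquad\{A,L^+,L^-\},\qquad\{R,B^+,B^-\}.$$

If a component of type $L^s$ is not an edge, then state $-s$ is allowed. It follows in each case that all the $\mu_K$ are equal.

In case (F2), write $g=\delta+\delta_u(1-x_u)+\delta_v(1-x_v)$. The states $10$ and $01$ give $\delta_u=\delta_v=-\delta$. If $K$ has type $L^s$ and is not an edge, state $-s$ gives $\mu_K=-\delta$. Again there is only one parameter. ∎

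**Corollary 4.3.** *Let $G$ be simple and series parallel. The inequality of every frame that is an induced subgraph of $G$ defines a facet of $P(G)$. If no cycle of $G$ has a chord, then (3.2), with repetitions removed, is the minimal system defining $P(G)$.*

**Proof.** Let $F$ be an induced frame. It is 2-connected, so a node $w$ outside $F$ has at most two neighbours in $F$; otherwise $G$ would have a $K_4$ minor. The facet of $P(F)$ is nontrivial, so for any node of $F$ it contains a vector $x^W$ with $W$ missing that node. We can therefore choose $W$ to contain at most one neighbour of $w$. Then $W\cup\{w\}$ induces a BIS. These sets supply the additional affinely independent points.

If no cycle has a chord, every 2-connected subgraph is induced. The trivial inequalities define facets, since any two nodes of a simple graph induce a BIS. ∎

## 5. Some examples

A frustrated cycle, with any two of its nodes as terminals, is a piece of type $R$. Take $2k+1$ such pieces. The series composition of $2k$ of them has type $A$, and the last one closes it to a frame with inequality $x(V)\le|V|-(k+1)$. This is the first family in [1, Section 5]. When the cycles have length two, it is an odd cycle inequality of the stable set polytope.

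The series parallel examples in [1] are rank inequalities, that is, they have 0–1 coefficients. Heavy compositions produce larger coefficients. Start with a frustrated cycle $u,a,v,b$. For each of its four edges, add a node joined to both ends of that edge by a positive and a negative edge. Then add a $u$–$v$ path of length three, with every edge doubled in the same way. This graph on ten nodes is a frame of the form $(B^+\parallel B^-)\parallel R$. Its facet defining inequality is

$$x(V)+x_u+x_v\le5 .$$

The nodes $u$ and $v$ have degree eight. The next theorem shows that this degree is necessary.

**Theorem 5.1.** *Every frame inequality satisfies $a_w\le\max\{1,\deg_F(w)/4\}$. For each $k\ge1$ there is a simple series parallel graph $G_k$ on $19k-13$ nodes, with all edges negative, such that a facet defining inequality of $P(G_k)$ has coefficient $k$ at a node of degree $4k$ and coefficient $1$ at another node.*

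**Proof.** For a terminal $u$ of a piece $H$, let $\rho(H,u)$ be $\deg_H(u)$ minus four times the number of heavy compositions in $H$ with terminal $u$. We claim that $\rho$ is at least $1$ for type $L$, at least $2$ for types $R$ and $A$, and at least $3$ for type $B$.

A series composition inherits $\rho$ from the part containing $u$. The four parallel rules give the bounds $1+1$, $2+1$, $2+3-4$ and $3+3-4$. The claim follows by induction. The same induction shows that a plain piece has either $\deg_H(u)=1$ or $\rho\ge3$.

A node $w$ of $F$ is either the middle node of one series composition or a terminal of the final composition. If $H_1,H_2$ are the parts of that composition, then

$$\deg_F(w)-4a_w=\rho(H_1,w)+\rho(H_2,w)-4 .$$

This is nonnegative unless both parts are plain and have degree one at $w$. In that case $a_w=1$.

For the construction, let $e$ denote a negative edge, and use a new copy for each occurrence of a piece. Put

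$$T=e\parallel(e\cdot e),\qquad U_1=T\cdot T,\qquad C=U_1\parallel e .$$

These pieces have types $R$, $A$ and $B^-$. Define

$$U_{j+1}=\Bigl(\bigl((U_j\parallel e)\cdot C\bigr)\parallel\bigl((C\cdot C)\cdot C\bigr)\Bigr)\cdot U_1 .$$

The two sides of the outer parallel composition are primes of types $B^+$ and $B^-$. By induction, $U_j$ is a simple prime piece of type $A$ with $19j-16$ internal nodes. Its first terminal $u$ has degree $4j-2$ and is a terminal of $j-1$ heavy compositions.

Hence $G_k=U_k\parallel T$ is a simple frame on $19k-13$ nodes, with $\deg(u)=4k$ and $a_u=k$. The internal node of $T$ has coefficient one. Theorem 4.1 completes the proof. ∎

**Corollary 5.2.** *If $G$ is series parallel with maximum degree at most seven, then $P(G)$ is defined by rank and nonnegativity inequalities. This fails for maximum degree eight.*

**Proof.** The first assertion follows from Theorems 3.1 and 5.1. The ten-node graph above shows the second. ∎

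Let us also explain the relation with [5]. Truemper [9] proved that a simple graph has a signing with prescribed parities on its chordless cycles if every induced wheel and three-path configuration has such a signing. Among these configurations, only the subdivisions of $K_{2,3}$ have no $K_4$ minor. So a simple series parallel graph with no induced subdivision of $K_{2,3}$ can be signed so that all chordless cycles are frustrated. Its BIS are then its induced forests, whose complements are the feedback vertex sets. Thus Theorem 3.1 covers the polytopes described in [5].

## 6. Acyclic induced subgraphs

For a loopless digraph $D$, let $Q(D)$ be the convex hull of the incidence vectors of the node sets that induce no directed cycle. We call $D$ series parallel, simple or chordless when its underlying graph is, where chordless means that no cycle has a chord.

*Directed pieces* and *directed frames* are defined as in Section 2, with two changes.

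- An arc is a piece of type $L^+$ if it goes from the first terminal to the second, and of type $L^-$ otherwise.
- The first three rows of Table 1 apply only when $s_1=s_2$, and the composition has this common sign.

**Theorem 6.1.** *If $D$ is series parallel, then $Q(D)$ is defined by $0\le x_w\le1$ and the inequalities of the directed frames in $D$. This system is totally dual integral. The inequality of every directed frame $F$ defines a facet of $Q(F)$. The analogues of Corollaries 3.8, 3.9, 4.3 and 5.2 hold, and so does that of Theorem 5.1, with $G_k$ suitably oriented.*

**Proof.** A labelling is now a node set $W$ together with a linear order on it. An arc is violated if both ends are in $W$ and its head precedes its tail. The sets admitting a proper labelling are exactly those that induce acyclic subgraphs.

For $u,v\in W$, the state of $(u,v)$ is $+$ if $u$ precedes $v$, and $-$ otherwise. Two linear orders that agree on their common elements have a common extension. So labellings of networks can be combined whenever the states of their common nodes agree. The preceding proofs use signs in four further places.

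*Lemma 2.2.* If $m\in W$, transitivity gives $L^s(u,m)+L^s(m,v)\ge L^s(u,v)$. Thus the lemma holds. The proof of Lemma 3.3 then applies unchanged, since its replacements between types $L$ and $B$ keep the sign.

*Lemma 3.4.* We must minimize $d_1L^{s_1}(u,m)+d_2L^{s_2}(m,v)$ over the position of $m$. If $s_1=s_2=s$, the minimum is $\min\{d_1,d_2\}L^s(u,v)$, as before. If $s_1\ne s_2$, it is zero, attained by putting $m$ first or last. In that case (3.7) holds with $d=0$, and no slot is marked. The rest of Section 3 is unchanged.

*Lemma 4.2.* By reversing all arcs if necessary, assume $s_1=s_2=+$. Read the columns of Table 2 as the states $00,10,01,+,-$. An entry $0$ means $m\notin W$, and an entry $\pm$ means any position of $m$. In the first three rows, an entry $+$ means that those of $u,m,v$ that lie in $W$ appear in this order. In the last column of these rows, "all" means that $m$ is absent, first or last. Elsewhere "all" imposes no condition.

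The first three rows then give the same combinations of states as in the signed case. So do the test columns of rows $R,R$ and $A,A$. In row $R,A$, the first three columns are unchanged, and the last two together again give all four combinations of the states $\pm$ on $(u,m)$ and $(m,v)$. Hence the same states occur and the same equations follow. The proofs of Theorem 4.1 and Corollary 4.3 apply.

*The examples.* The coefficient bound does not involve signs. In $G_k$, orient each $T$ as a directed triangle. In the definition of $U_{j+1}$, direct the edges added to $U_j$ and $U_1$ forward in the branch of type $B^+$, and backward in the branch of type $B^-$. In the ten-node example, take $u,a,v,b$ to be a directed cycle and replace each doubled edge by two opposite arcs. These digraphs are directed frames with the same inequalities as before. ∎
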